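\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{The Quadratic Threshold for the Dilation Bootstrap on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dilation bootstrap of Galichon and Henry calibrates confidence regions for
partially identified models by resampling the largest distance between empirical
and true quantiles. We study its range of validity for i.i.d.\ real observations
with bounded support. It is asymptotically valid whenever the mass within
distance $h$ of each endpoint is at least of order $h^2$, and asymptotically
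exact if, in addition, there are no atoms. No density is required. The order
$h^2$ is best possible: any lower bound that is $o(h^2)$ admits a distribution,
satisfying all the assumptions of Galichon and Henry, for which coverage tends
to zero along a subsequence. No other choice of radius can pass this threshold
if it is of order $n^{-1/2}$ under smooth positive densities. We also give a
necessary and sufficient condition for bootstrap consistency in the atomless
case, and a clipped dilation that is asymptotically valid uniformly over all
distributions on the line.
\end{abstract}

\maketitle

\noindent{\scriptsize JEL Classification: C14, C15.\\
Keywords: Partial identification, dilation bootstrap, quantile bands,
$\infty$-Wasserstein distance, lower bounds.}

\section*{Introduction}

Partially identified models are used in order to avoid assumptions that cannot
be defended. It is therefore of some importance to know which assumptions are
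reintroduced by the method of inference. Among the constructions of confidence
regions that followed \citet{CHT}, the dilation method of \citet{GH} makes this
question particularly clean, because its statistical step does not involve the
model. One needs a radius within which the empirical distribution can be coupled
with the true one, and this radius is estimated by matching the sample to its
bootstrap replicates. For a real observable, the smallest admissible radius is
$\eta_n=\sup_{0<u<1}|Q_n(u)-Q(u)|$, where $Q_n$ and $Q$ are the empirical and
true quantile functions. Proposition~2 of \citet{GH} asserts that the bootstrap
radius is valid when there is a positive differentiable density with regular
tails.

Such conditions are customary in work on the bootstrap of quantiles. The results
of \citet{BF} and \citet{DG} assume a continuous positive density and concern
quantile levels bounded away from $0$ and $1$. \citet{ZH} allow the density to
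jump, again away from the extreme levels. \citet{BK} treat all levels, but in
the $L^1$ norm and for a locally absolutely continuous quantile function. These
arguments go through a weak limit of the quantile process, and for a single
quantile the bootstrap does fail without regularity \citep{HSS,Knight,JL}. The
bands of \citet{CFMW} avoid the difficulty by inverting a band for the
distribution function, so they do not estimate the law of $\eta_n$. Rates of
convergence for $\eta_n$ itself, under densities that may vanish or be
unbounded, are given by \citet{LLL}.

We show that the customary conditions are neither necessary nor sufficient for
the dilation bootstrap. Suppose the support is bounded, since $\eta_n$ is
infinite otherwise, and let $m(h)$ be the smaller of the two masses lying within
distance $h$ of its endpoints. If $m(h)$ is at least of order $h^2$, the
bootstrap estimates the law of $\eta_n$ consistently, whatever the distribution
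does between the endpoints. It may be discrete or singular, its support may have
gaps, and $\eta_n$ need not have a limit law. The reason is that the event
$\{\eta_n\le r\}$ asks a uniform empirical process to stay within boundaries
determined by the masses of the intervals of length $r$. The bootstrap replaces
these masses by their empirical counterparts, and this has little effect unless
such an interval near an endpoint is expected to contain few observations.

We then show that the order $h^2$ cannot be lowered. Given any $\psi(h)=o(h^2)$,
we construct a distribution with $m\ge\psi$ near zero, satisfying all the
conditions of \citet{GH}, for which coverage tends to zero along a subsequence
at every nominal level. Their Proposition~2 is therefore incorrect as stated,
even with bounded support. A variant of the construction, with a smooth unimodal
density, defeats any given rule whose radius is of order $n^{-1/2}$ under smooth
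positive densities. Among such rules, none is valid under a lower bound on
endpoint mass of smaller order than the one the dilation bootstrap needs.

Several ingredients have precedents. The failure of the bootstrap for a sample
extreme is an example in \citet{BF}; the issue here is when the extremes matter
to the supremum. Replacing a limit theorem by a coupling and an
anti-concentration inequality is the strategy of \citet{CCK}, and our
oscillation bound is of the kind used by \citet{Kiefer}. The lower bound hides a
small mass, as in \citet{BS}, and repeats this along a sparse sequence of sample
sizes, as in \citet{Devroye}.

Section~\ref{s:approx} sets out the framework and proves a distribution-free
Approximation Theorem. Section~\ref{s:end} derives a criterion for consistency,
which is necessary and sufficient in the atomless case, and proves that
quadratic endpoint mass is enough. Section~\ref{s:lower} contains the lower
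bound. Section~\ref{s:ext} deals with uniformity and with arbitrary
distributions on the line, and a final section concludes.

\section{Dilation bootstrap and Approximation Theorem}\label{s:approx}

\subsection{Framework}

The following assumption is in force until Section~\ref{ss:clip}.

\begin{assumption}[Sampling]\label{a:sampling}
The observations $Y_1,\ldots,Y_n$ are independent real random variables with
common distribution $P$, distribution function $F$ and quantile function
$Q(u)=\inf\{y:F(y)\ge u\}$. The support of $P$ is bounded, with smallest point
$a$ and largest point $b$.
\end{assumption}

Let $P_n$, $F_n$ and $Q_n$ be the empirical counterparts of $P$, $F$ and $Q$.
Let $F_n^*$ and $Q_n^*$ be those of a bootstrap sample, made of $n$ independent
draws from $P_n$.

\begin{definition}[Radii and coverage]
Put
\[
\eta_n=\sup_{0<u<1}|Q_n(u)-Q(u)|,\qquad
\eta_n^*=\sup_{0<u<1}|Q_n^*(u)-Q_n(u)|.
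\]
Let $H_n$ be the distribution function of $\eta_n$, and $H_n^*$ that of
$\eta_n^*$ given the sample. For $\alpha\in(0,1)$, the bootstrap radius and its
coverage are
\[
c_n^*(\alpha)=\inf\{r:H_n^*(r)\ge1-\alpha\},\qquad
p_n(\alpha)=\PP(\eta_n\le c_n^*(\alpha)).
\]
The bootstrap is called consistent if $\sup_r|H_n^*(r)-H_n(r)|\to0$ in
probability.
\end{definition}

On the line, the quantile coupling minimizes the largest displacement. Hence
$P_n$ and $P$ can be coupled within distance $r$ exactly when $\eta_n\le r$, and
Proposition~2 of \citet{GH} is the assertion that
$\liminf_np_n(\alpha)\ge1-\alpha$. By their Theorem~2, this inequality gives
valid confidence regions for the identified set in every model of their class.
Conversely, some models require it.

\begin{example}[Interval model]\label{e:interval}
Consider the model $Y\in[U-1,U+1]$ from the simulations of \citet{GH}, with the
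latent variable $U$ having quantile function $Q+\theta$. The identified set for
$\theta$ is $[-1,1]$. Dilation by a radius $c$ gives the confidence region
$\{\theta:\sup_u|Q_n(u)-Q(u)-\theta|\le1+c\}$, which contains $[-1,1]$ if and
only if $\eta_n\le c$. The identified set is thus covered with probability
exactly $p_n(\alpha)$.
\end{example}

Consistency is related to coverage in the usual way.

\begin{lemma}[Coverage]\label{l:cover}
If $\sup_r|H_n^*(r)-H_n(r)|\le\varepsilon$ with probability at least $1-\delta$,
then $p_n(\alpha)\ge1-\alpha-\varepsilon-\delta$. If $P$ is also atomless, then
$p_n(\alpha)\le1-\alpha+\varepsilon+\delta$.
\end{lemma}

\begin{proof}
On the event in question, $c_n^*(\alpha)$ lies between the quantiles of $H_n$ of
levels $1-\alpha-\varepsilon$ and $1-\alpha+\varepsilon$. (If either level is
outside $(0,1)$, the corresponding claim is trivial.) This gives the first
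bound, and the second when $H_n$ is continuous. Now $\eta_n$ is the maximum of
$2n$ variables, each of the form $\pm Y_{(j)}$ plus a constant, where $Y_{(j)}$
is an order statistic. It therefore has no atoms when $P$ has none.
\end{proof}

\subsection{Approximation Theorem}

The distribution $P$ enters our approximation through a single function.

\begin{definition}[Endpoint mass]
For $h\ge0$, let $m(h)=\min\{P([a,a+h)),\,P((b-h,b])\}$.
\end{definition}

The function $m$ is nondecreasing, left continuous, and positive for $h>0$.
Throughout, $C$ denotes an absolute constant that may change from line to line,
and
\[
\varepsilon_k=k^{-1/4}(\log k)^{3/4}.
\]

\begin{theorem}[Approximation Theorem]\label{t:approx}
Under Assumption~\ref{a:sampling}, for every $n$ and every $k\ge2$, with
probability at least $1-1/k$,
\[
|H_n^*(r)-H_n(r)|\le C\varepsilon_k
\quad\text{for all $r$ such that } n\,m(r)\ge2k .
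\]
\end{theorem}

We first express both radii in terms of counting functions. Let $\xi_i,\xi_i'$,
$i\le n$, be independent and uniform on $(0,1)$. Represent the sample as
$Y_i=Q(\xi_i)$ and the bootstrap sample as $Q_n(\xi_i')$. For $x\in[0,n]$, put
\[
N(x)=\#\{i:n\xi_i\le x\},\qquad D(x)=N(x)-x,
\]
and define $N'$ and $D'$ in the same way from the $\xi_i'$. Then $nF_n=N(nF)$
and $nF_n^*=N'(N(nF))$.

Let $S$ be a countable family of pairs $(s,t)$ with $0\le s\le t\le n$. Say that
$N$ \emph{respects} $S$ if
\begin{equation}\label{eq:respect}
N(s)\le t\quad\text{and}\quad N(t)\ge s\qquad\text{for all }(s,t)\in S.
\end{equation}
Pairs with $s=0$ or $t=n$ impose no restriction. Write
$N(S)=\{(N(s),N(t)):(s,t)\in S\}$.

The quantile functions of $F_1$ and $F_2$ are uniformly within $r$ of each other
if and only if $F_1(y)\le F_2(y+r)$ and $F_2(y)\le F_1(y+r)$ for all real $y$.
By right continuity, it is enough to check rational $y$. Consequently, with
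\[
S_r=\{(nF(y),nF(y+r)):\ y\in\mathbb Q,\ F(y)>0,\ F(y+r)<1\},
\]
we have
\begin{equation}\label{eq:events}
\{\eta_n\le r\}=\{N\text{ respects }S_r\},\qquad
\{\eta_n^*\le r\}=\{N'\text{ respects }N(S_r)\}.
\end{equation}

In the next three lemmas, $k_0\le k\le n/2$, where $k_0$ is a large absolute
constant. Define
\[
\rho(x)=\max\{k,\min(x,n-x)\},\qquad v=\sqrt{\rho\log\rho},\qquad
g=\sqrt{v\log\rho}=\rho^{1/4}(\log\rho)^{3/4}.
\]
By the choice of $k_0$, each of the ratios $(\log\rho)/g$, $g/v$ and $v/\rho$
can be made smaller than any given absolute constant.

\begin{lemma}[Oscillations]\label{l:osc}
There is an absolute constant $A\ge1$ such that, with probability at least
$1-1/k$,
\begin{equation}\label{eq:regular}
|D(x')-D(x)|\le A\sqrt{u\log\rho(x)}
\end{equation}
whenever $x,x'\in[0,n]$, $|x'-x|\le u$ and $\log\rho(x)\le u\le\rho(x)$.
\end{lemma}

We call $N$ \emph{regular} when this holds. Taking $u=\rho(x)$ and
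$x'\in\{0,n\}$ shows that a regular $N$ satisfies $|D|\le Av$.

\begin{proof}
For integers $i,j\in[0,n]$, Bernstein's inequality gives
\[
\PP\big(|D(j)-D(i)|>\sqrt{2|j-i|z}+z\big)\le2e^{-z}.
\]
Take $z=5\log\rho(i)$ and sum over all $i,j$ with $|j-i|\le3\rho(i)$. The total
is at most $14\sum_i\rho(i)^{-4}\le Ck^{-3}\le1/k$. For real arguments,
monotonicity of $N$ gives
\[
D(\lfloor x'\rfloor)-D(\lceil x\rceil)-2\le D(x')-D(x)\le
D(\lceil x'\rceil)-D(\lfloor x\rfloor)+2 .
\]
Since $\rho$ is $1$-Lipschitz and $u\ge\log\rho(x)$, \eqref{eq:regular} follows.
\end{proof}

Put $B=3A^{3/2}$. Moving a boundary by $Bg$ hardly changes the probability of
crossing it, however rough the boundary is.

\begin{lemma}[Anti-concentration]\label{l:anti}
For any countable family of points $x_i\in[k,n-k]$ and real numbers $d_i$,
\[
\PP\big(D(x_i)\le d_i+Bg(x_i)\ \forall i\big)
-\PP\big(D(x_i)\le d_i-Bg(x_i)\ \forall i\big)\le C\varepsilon_k .
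\]
The same holds with $-D$ in place of $D$.
\end{lemma}

\begin{proof}
Let $\chi$ equal $3Bg$ on $[k,n-k]$, vanish at $0$ and $n$, and be affine on the
two remaining intervals. Its derivative satisfies
$|\dot\chi|\le C\rho^{-3/4}(\log\rho)^{3/4}\le1/2$, so that
$\int_0^n\dot\chi^2\le C\varepsilon_k^2$. The function
$\tilde N(x)=N(x-\chi(x))$ counts $n$ independent points with density
$(1-\dot\chi)/n$ on $[0,n]$. The chi-square divergence of this density from the
uniform one is $n^{-1}\int\dot\chi^2$. The Kullback--Leibler divergence between
the two $n$-samples is thus at most $\int\dot\chi^2$. By Pinsker's inequality,
the laws of $\tilde N$ and $N$ are within $C\varepsilon_k$ in total variation.

If $N$ is regular, then at each $x=x_i$,
\[
\tilde N(x)-x=D(x-3Bg)-3Bg\le D(x)+A\sqrt{3Bg\log\rho}-3Bg\le D(x)-2Bg .
\]
So if $N$ is regular and belongs to the first event of the lemma, $\tilde N$
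belongs to the second. The difference of probabilities is therefore at most
$1/k+C\varepsilon_k$. For $-D$, use $N(x+\chi(x))$.
\end{proof}

Call a family $S$ \emph{$k$-wide} if $t-s\ge k$ for each of its pairs with $s<k$
or $t>n-k$.

\begin{lemma}[Stability]\label{l:stab}
If $N$ is regular, then for every countable $k$-wide family $S$,
\[
\big|\PP(N'\text{ respects }N(S)\mid N)-\PP(N'\text{ respects }S)\big|
\le C\varepsilon_k .
\]
\end{lemma}

\begin{proof}
Suppose $N'$ is regular too, and fix $(s,t)\in S$. The first inequality in
\eqref{eq:respect}, applied to $N'$ and to the pairs $(s,t)$ and $(N(s),N(t))$,
reads
\begin{equation}\label{eq:two}
D'(s)\le t-s\qquad\text{and}\qquad D'(N(s))\le N(t)-N(s)
\end{equation}
respectively. Evaluate $v$ and $g$ at $s$. Since $|N(s)-s|\le Av$, regularity of
$N'$ gives
\begin{equation}\label{eq:shift}
|D'(N(s))-D'(s)|\le A^{3/2}g .
\end{equation}

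Suppose first that $t-s\ge2Av$. Then both inequalities in \eqref{eq:two} hold,
because $D'(s)\le Av$ and
\[
N(t)-N(s)\ge N(s+2Av)-N(s)\ge2Av-\sqrt2A^{3/2}g\ge Av+A^{3/2}g\ge D'(N(s)).
\]

Call the pair \emph{tight} if instead $t-s<2Av$. A tight pair has
$s\in[k,n-k]$, for otherwise $\rho(s)=k$ and $t-s\ge k\ge2Av$. It also satisfies
$|D(t)-D(s)|\le\sqrt2A^{3/2}g$. In view of \eqref{eq:shift}, the second
inequality in \eqref{eq:two} can then be written $D'(s)\le t-s+e$, with
$|e|\le Bg$.

Let $E_\pm$ be the event that $D'(s)\le t-s\pm Bg(s)$ for all tight pairs. As
$(s,t)$ ranges over $S$, each of the two systems of inequalities in
\eqref{eq:two} is implied by $E_-$ and implies $E_+$. The set of tight pairs is
not random, so $\PP(E_+\setminus E_-)\le C\varepsilon_k$ by Lemma~\ref{l:anti}.

The second inequality in \eqref{eq:respect} leads in the same way to
$-D'(t)\le t-s$ and $-D'(N(t))\le N(t)-N(s)$. The argument applies with $v$ and
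$g$ evaluated at $t$, and with $N(t)-N(t-2Av)$ in the first case. Adding the
probability, at most $1/k$, that $N'$ is not regular completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:approx}]
For $k<k_0$ the claim is trivial if $C$ is large, and for $k>n/2$ it is empty.
Otherwise, let $n\,m(r)\ge2k$ and let $(s,t)\in S_r$ come from the point $y$.
Since $F(y)>0$, we have $y\ge a$, so $t\ge2k$. Since $F(y+r)<1$, we have
$y<b-r$, so $s\le n-2k$. Hence $S_r$ is $k$-wide, and the result follows from
\eqref{eq:events} and Lemmas~\ref{l:osc} and~\ref{l:stab}.
\end{proof}

\section{Dilation bootstrap and endpoint mass}\label{s:end}

\subsection{Consistency criterion}

The Approximation Theorem covers the radii $r$ for which many observations are
expected within distance $r$ of each endpoint. For atomless distributions, the
bootstrap is consistent precisely when the true radius is of this kind.

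\begin{theorem}[Consistency criterion]\label{t:iff}
Let Assumption~\ref{a:sampling} hold, with $P$ possibly depending on $n$. The
bootstrap is consistent if
\begin{equation}\label{eq:crit}
n\,m(\eta_n)\longrightarrow\infty\quad\text{in probability}.
\end{equation}
If $P$ is atomless, \eqref{eq:crit} is also necessary for consistency.
\end{theorem}

For $0<M<n$, let $r_n(M)$ be the largest $r$ with $n\,m(r)\le M$. Condition
\eqref{eq:crit} says that $H_n(r_n(M))\to0$ for every $M$. We shall use the
following bound on the probability of respecting a single pair.

\begin{lemma}[Narrow pairs]\label{l:pinch}
For $0<s\le t<n$,
\[
\PP(N(s)\le t,\ N(t)\ge s)\le C\,\frac{t-s+1}{\sqrt{\min(s,n-t)}} .
\]
\end{lemma}

\begin{proof}
Since $N(t)<s$ implies $N(s)\le t$, the probability equals
$\PP(N(s)\le t)-\PP(N(t)<s)$. Both binomial variables have variance at least
$\min(s,n-t)/2$. By the Berry--Esseen theorem, each of the two terms is within
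$C(t-s+1)/\sqrt{\min(s,n-t)}$ of $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
\emph{Sufficiency.} Fix $k$. With probability at least $1-1/k$, we have
$|H_n^*-H_n|\le C\varepsilon_k$ on $(r_n(2k),\infty)$, and also at $r_n(2k)$ by
right continuity. To the left of that point, both functions are then at most
$H_n(r_n(2k))+C\varepsilon_k$. Let $n$ and then $k$ tend to infinity.

\emph{Necessity.} Suppose that $H_n(r)\ge\delta>0$ along a subsequence, where
$r=r_n(M)$. Changing the sign of the observations if needed, we may assume that
$nP([a,a+r))\le M$. As $P$ is atomless, $nF(a+r)\le M$. Fix $k$ large in terms
of $M$ and $\delta$, let $n>2k+2$, and put
\[
S^0=\{(s,t)\in S_r:\ s\ge k,\ t\le n-k\},\qquad
p=\PP(N\text{ respects }S^0)\ge\delta .
\]
We show that $H_n(r)$ falls short of $p$ by a fixed amount, whereas $H_n^*(r)$
nearly reaches $p$ with probability bounded away from zero.

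Since $\eta_n\ge Y_{(1)}-a$, the event $\eta_n\le r$ forces $N(M)\ge1$. Whether
$N$ respects $S^0$ depends only on $(N(x))_{x\ge k}$. Given these values,
$N(M)=0$ has probability $(1-M/k)^{N(k)}$, which is at least $e^{-4M}$ if
$k\ge2M$ and $N(k)\le2k$. By Chebyshev's inequality,
$\PP(N(k)>2k)\le1/k\le\delta/2$. Therefore
\begin{equation}\label{eq:short}
H_n(r)\le p-\delta e^{-4M}/2 .
\end{equation}

Now move the points $n\xi_i$ by mapping $[0,k+1]$ onto $[k,k+1]$ and
$[n-k-1,n]$ onto $[n-k-1,n-k]$, by increasing affine maps, leaving the other
points in place. Call $\hat N$ the new counting function. A pair in
$S_r\setminus S^0$ has $\hat N(s)=0$ or $\hat N(t)=n$, so its image imposes no
restriction. A pair in $S^0$ has $t-s\ge1$, since otherwise
Lemma~\ref{l:pinch} would give $p\le C/\sqrt k<\delta$. It thus has $t\ge k+1$
and $s\le n-k-1$, whence $\hat N(s)\le N(s)$ and $\hat N(t)\ge N(t)$. It follows
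that $N'$ respects $\hat N(S_r)$ whenever it respects $N(S^0)$. The family $S^0$
is $k$-wide. By Lemmas~\ref{l:osc} and~\ref{l:stab}, the moved sample belongs
with probability at least $1/2$ to the set $\mathcal A$ of samples for which
$H_n^*(r)\ge p-C\varepsilon_k$.

With respect to the law of the original sample, the moved sample has a density
whose second moment is at most $(1+2(k+1)^2/n)^n\le e^{2(k+1)^2}$. By the
Cauchy--Schwarz inequality, the original sample belongs to $\mathcal A$ with
probability at least $e^{-2(k+1)^2}/4$. If $k$ is chosen so that
$C\varepsilon_k\le\delta e^{-4M}/4$, then \eqref{eq:short} gives
$H_n^*(r)-H_n(r)\ge\delta e^{-4M}/4$ on $\mathcal A$. Neither bound depends on
$n$, so the bootstrap is inconsistent.
\end{proof}

\subsection{Quadratic endpoints}

To check \eqref{eq:crit}, we bound $\eta_n$ from below by looking inside the
support. For an interval $I=[y_0,y_1]\subset(a,b)$ of length $|I|>0$ and for
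$0\le h\le|I|$, let
\[
w_I(h)=\inf\{P((y,y+h]):\ y_0\le y\le y_1-h\}.
\]
For $h>0$, the interval $I$ contains at least $|I|/(2h)$ disjoint intervals of
this form. This observation and Lemma~\ref{l:pinch} give, for $r\le|I|$,
\begin{equation}\label{eq:inside}
w_I(r)\le\frac{2r}{|I|},\qquad
H_n(r)\le C\,\frac{\sqrt n\,w_I(r)+n^{-1/2}}{\sqrt{\min\{F(y_0),1-F(y_1)\}}}.
\end{equation}
Thus, unless $P$ is a point mass, $\eta_n$ is at least of order $n^{-1/2}$, and
\eqref{eq:crit} holds if $m(h)/h^2\to\infty$. The borderline case, where $m(h)$
is of order $h^2$, needs a further argument.

\begin{theorem}[Quadratic endpoints]\label{t:quad}
Let $P$ be a fixed distribution satisfying Assumption~\ref{a:sampling} and one
of the following conditions:
\begin{itemize}
\item[(i)] $\liminf_{h\downarrow0}m(h)/h^2>0$;
\item[(ii)] $w_I(h)^2/m(h)\to0$ as $h\downarrow0$, for some interval $I$ as
above.
\end{itemize}
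Then the bootstrap is consistent, and $\liminf_np_n(\alpha)\ge1-\alpha$ for
every $\alpha\in(0,1)$. If $P$ is also atomless, $p_n(\alpha)\to1-\alpha$.
\end{theorem}

\begin{proof}
If $a=b$, then $\eta_n=\eta_n^*=0$. Otherwise fix $M$ and write $r_n=r_n(M)$. By
Theorem~\ref{t:iff} and Lemma~\ref{l:cover}, it is enough to show that
$H_n(r_n)\to0$. We have $m(r_n)\le M/n$, and so $r_n\to0$. Under (ii), it
follows that $\sqrt n\,w_I(r_n)\to0$, and \eqref{eq:inside} concludes.

Under (i), there is $c>0$ with $m(h)\ge ch^2$ for small $h$, so $\sqrt n\,r_n$
is bounded. Suppose that $H_n(r_n)\ge\delta>0$ along a subsequence. By
\eqref{eq:inside}, $\sqrt n\,r_n$ is eventually bounded away from zero along it,
and hence $m(r_n)\le Kr_n^2$ for some $K$. After a change of sign if needed,
there are thus arbitrarily small $h>0$ with $P([a,a+h))\le Kh^2$. Given an
integer $J$, choose such values $h_1>\cdots>h_J$, with
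\[
m(h)\ge ch^2\ \text{ on }(0,h_1],\qquad Kh_1^2\le1/2,\qquad
Kh_{j+1}^2\le ch_j^2/16 .
\]

For large $n$, the interval $(a+h_j/2,a+h_j)$ contains at least $h_j/(4r_n)$
disjoint intervals $(y,y+r_n]$. One of them has mass at most $4Kh_jr_n$. The
corresponding pair $(s_j,t_j)=(nF(y),nF(y+r_n))$ satisfies
\[
ch_j^2/4\le s_j/n\le Kh_j^2,\qquad t_j-s_j\le4Kh_jnr_n .
\]
The event $\eta_n\le r_n$ implies $N(s_j)\le t_j$, and therefore
\[
Z_j:=\frac{N(s_j)-s_j}{\sqrt{s_j(1-s_j/n)}}
\le4K\sqrt{8/c}\,\sqrt n\,r_n\le K',\qquad j=1,\ldots,J,
\]
where $K'$ does not depend on $J$.

For $i<j$, the correlation of $Z_i$ and $Z_j$ is at most
$\sqrt{s_j/s_i}\le1/2$. Along a further subsequence, the ratios $s_j/n$ converge
to positive limits, and $(Z_1,\ldots,Z_J)$ converges in law to a Gaussian vector
with standard margins and correlations at most $1/2$. Slepian's inequality gives
\[
\delta\le\PP\Big(\max_{1\le j\le J}(\zeta_0+\zeta_j)/\sqrt2\le K'\Big),
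\]
with $\zeta_0,\zeta_1,\ldots$ independent standard normal variables. The right
side tends to zero as $J\to\infty$, a contradiction.
\end{proof}

\begin{example}[Irregular distributions]
Condition (i) holds if there is a density bounded below near both endpoints, or
an atom at each, whatever happens in between. It holds for beta distributions
with both parameters at most $2$. It also holds for the law of a number with
independent Bernoulli$(q)$ binary digits when $1/4\le q\le3/4$, a law that is
singular unless $q=1/2$. Condition (ii) holds for every distribution whose
support is bounded and has a gap.
\end{example}

\section{Lower bound}\label{s:lower}

\subsection{Subquadratic endpoints}

We now show that the order $h^2$ in Theorem~\ref{t:quad} cannot be improved,
either for the bootstrap or for a competitor with the same rate in regular
cases.

\begin{definition}[Root-$n$ rule]
A root-$n$ rule is a sequence of nonnegative statistics
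$\hat r_n=\hat r_n(Y_1,\ldots,Y_n)$ such that $\sqrt n\,\hat r_n$ is bounded in
probability whenever $P$ has a density that is $C^\infty$ and strictly positive
on $[a,b]$.
\end{definition}

The bootstrap radius is such a rule. Indeed, if $Q$ is $L$-Lipschitz, then
$\eta_n^*\le L(2\sup|D|+\sup|D'|)/n$. By the Dvoretzky--Kiefer--Wolfowitz
inequality,
\begin{equation}\label{eq:rootn}
\sqrt n\,c_n^*(\alpha)\le
L\Big(2\sup|D|/\sqrt n+\sqrt{\log(2/\alpha)/2}\Big),
\end{equation}
and the right side is bounded in probability.

Assumption~7 of \citet{GH}, called \emph{tail monotonicity}, asks for a density
$f$ that is positive and continuously differentiable on $(a,b)$, bounded,
nondecreasing near $a$ and nonincreasing near $b$, with $F(1-F)|f'|/f^2$
bounded.

\begin{theorem}[Lower bound]\label{t:lower}
Let $\psi\ge0$ satisfy $\psi(h)=o(h^2)$ as $h\downarrow0$.
\begin{itemize}
\item[(i)] For every root-$n$ rule $\hat r_n$, there is a distribution $P$ with
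bounded support and with $m(h)\ge\psi(h)$ for all small $h$, such that
$\hat r_n/\eta_n\to0$ in probability along a subsequence. In particular,
$\liminf_n\PP(\eta_n\le\hat r_n)=0$. The distribution has a bounded, symmetric,
unimodal density, which is positive and $C^\infty$ on $(a,b)$.
\item[(ii)] For the rules $c_n^*(\alpha)$, one distribution with these
properties serves for all $\alpha\in(0,1)$, and it can be taken tail monotonic.
In particular, $\liminf_np_n(\alpha)=0$ for every $\alpha$.
\end{itemize}
\end{theorem}

Since the ratio tends to zero, multiplying the radius by a constant does not
help. By Example~\ref{e:interval}, the failure carries over to coverage of an
identified set.

\begin{proof}
We attach a sequence of short, light tails to the uniform distribution. Their
shape is given by a function $\phi$ on $[0,\infty)$. For (i), let
$\phi(x)=\exp(-2x/(1-x))$ if $x<1$ and $\phi(x)=0$ otherwise. For (ii), let
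$\phi(x)=1/(1+x)$. In both cases $\phi$ is $C^\infty$, convex and nonincreasing,
with
\[
\max(0,1-2x)\le\phi(x)\le1/(1+x).
\]

\emph{Construction.} Set $T_0(u)=u$ and
\[
T_j(u)=T_{j-1}(u)-h_j\,\phi(u/\tau_j)+h_j\,\phi((1-u)/\tau_j),
\qquad0\le u\le1,
\]
with $h_j$ and $\tau_j$ chosen inductively as follows. The function $T_{j-1}$ is
$C^\infty$ on $[0,1]$, with derivative at least $1$. It is thus the quantile
function of a smooth, strictly positive density on a compact interval. Hence
there is $L_j\ge1$ such that, under this density,
\begin{equation}\label{eq:Lj}
\PP(\sqrt n\,\hat r_n>L_j)\le1/j\quad\text{for all large }n.
\end{equation}
In case (ii), apply this to the rule $c_n^*(1/(j+1))$. For an integer $n_j\ge2$,
put
\[
\tau_j=\frac1{jn_j},\qquad h_j=\frac{jL_j}{\sqrt{n_j}}=K_j\sqrt{\tau_j},
\qquad K_j=j^{3/2}L_j .
\]
Take $n_j$ so large that \eqref{eq:Lj} holds at $n=n_j$, that $n_j>n_{j-1}$ and
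$h_j\le h_{j-1}/2$ if $j\ge2$, and that
\begin{equation}\label{eq:psi}
2K_j\sqrt{\psi(h)}\le2^{-j-2}h\qquad\text{for }0<h<2^{j+2}h_j .
\end{equation}
This is possible because $\psi(h)=o(h^2)$ and $K_j$ does not depend on $n_j$.
Let $P$ have quantile function $Q=\lim_jT_j$; the convergence is uniform.

\emph{Shape.} In case (i), the series defining $Q$ is locally finite on $(0,1)$.
In case (ii), it converges locally uniformly with all its derivatives, and
\[
Q'(u)=1+\sum_jh_j\tau_j\big[(u+\tau_j)^{-2}+(1-u+\tau_j)^{-2}\big].
\]
In both cases $Q'$ is at least $1$ and symmetric about $1/2$. It is
nonincreasing on $(0,1/2]$: in case (i) because $\phi$ is convex and
$\tau_j\le1/2$, and in case (ii) because $Q'$ is convex and symmetric. So
$f=1/Q'(F)$ has the stated properties. In case (ii), differentiating term by
term gives, at $u=F(y)$,
\[
F(1-F)|f'|/f^2=u(1-u)|Q''(u)|/Q'(u)\le2,
\]
so $P$ is tail monotonic.

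\emph{Endpoint mass.} By convexity of $\phi$,
\[
Q(u)-a\le u+2\sum_jh_j\big(1-\phi(u/\tau_j)\big)
\le u+2\sum_jh_j\min\big(1,2\sqrt{u/\tau_j}\big).
\]
At $u=\psi(h)$, the $j$th term of the last sum is at most $2^{-j-2}h$. This is
immediate if $h\ge2^{j+2}h_j$, and follows from \eqref{eq:psi} otherwise. Hence
$Q(\psi(h))-a\le\psi(h)+h/2\le h$ for small $h$. By symmetry, $m(h)\ge\psi(h)$.

\emph{Failure of coverage.} Let $n=n_j$. With probability at least
$1-2/\sqrt j$, all the $\xi_i$ lie in $[\sqrt j\,\tau_j,1-\sqrt j\,\tau_j]$. On
this event,
\[
\eta_n\ge Y_{(1)}-a\ge h_j\big(1-\phi(\sqrt j)\big)\ge h_j/2,\qquad
\max_i|Q(\xi_i)-T_{j-1}(\xi_i)|\le2h_j\phi(\sqrt j).
\]
In case (i), $\phi(\sqrt j)=0$, so the sample coincides with
$(T_{j-1}(\xi_i))_{i\le n}$. By \eqref{eq:Lj}, $\hat r_n\le h_j/j$ outside a
further event of probability at most $1/j$. In case (ii), moving each
observation by at most $d$ changes $\eta_n^*$, and hence its quantiles, by at
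most $2d$. Outside such an event, we therefore have
$c_n^*(\alpha)\le h_j/j+4h_j/\sqrt j$ for all $\alpha\ge1/(j+1)$. In both cases
the ratio of the radius to $\eta_n$ tends to zero in probability as
$j\to\infty$.
\end{proof}

\subsection{Power law endpoints}

The preceding construction exhibits a failure along a sparse sequence of sample
sizes. With an ordinary power law beyond the threshold, the bootstrap
undercovers at high nominal levels for all large sample sizes. The distributions
below include tail monotonic ones.

\begin{proposition}[Power laws]\label{p:power}
Let $P$ have support $[0,b]$, with $F(y)=y^\beta$ on $[0,1/2]$ and a density
bounded away from zero on $[1/2,b]$. If $0<\beta\le2$, then
$p_n(\alpha)\to1-\alpha$ for all $\alpha$. If $\beta>2$, then
$(2^{\beta/2}-1)^{-2}<1$, and for every $\kappa>(2^{\beta/2}-1)^{-2}$,
\[
\limsup_np_n(\alpha)\le1-\alpha^\kappa
\quad\text{for all sufficiently small }\alpha .
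\]
\end{proposition}

For instance, when $\beta=4$, any exponent $\kappa>1/9$ is allowed.

\begin{proof}
The first claim follows from Theorem~\ref{t:quad}. For the second, choose an
integer $q\ge2$ and $\epsilon\in(0,1/2)$ such that
$\Delta=(2-1/q)^{\beta/2}-1$ satisfies
$\gamma:=(1-2\epsilon)^2\Delta^2>1/\kappa$. Define $x$ by
$e^{-x}=2\alpha^\kappa$, with $\alpha$ so small that $x\ge1$, and put
$r=(x/n)^{1/\beta}$. The event $E=\{N(x)=0\}$ has probability tending to
$2\alpha^\kappa$, and $\eta_n\ge Y_{(1)}>r$ on $E$. It is therefore enough to
show that, for large $n$, $H_n^*(r)\ge1-\alpha$ with conditional probability at
least $1/2$ given $E$.

Let $y_i=ir/q$. For $i>q$ with $y_{i+q-1}<b$, put
\[
s_i=nF(y_i),\qquad t_i=nF(y_{i+q-1}),\qquad d_i=\sqrt{t_i}-\sqrt{s_i},
\]
and let $\Sigma_n(\lambda)=\sum_ie^{-\lambda d_i^2}$. On $E$, the pairs of $S_r$
coming from $y<r$ have $N(s)=0$. Those coming from $y\in[y_{i-1},y_i)$, $i>q$,
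have $s\le s_i$ and $t\ge t_i$. Hence, on $E$, we have $\eta_n^*\le r$ as soon
as $N'$ respects all the pairs $(N(s_i),N(t_i))$.

If $X$ is binomial with mean $\mu$, the Chernoff bound and the inequality
$z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ give, for either sign and $d\ge0$,
\begin{equation}\label{eq:chernoff}
\PP\big(\pm(\sqrt X-\sqrt\mu)\ge d\big)\le e^{-d^2}.
\end{equation}
Given $E$, the variable $N(z)$ is binomial with mean $n(z-x)/(n-x)$ for
$z\ge x$. The square roots of these means at $t_i$ and $s_i$ differ by at least
$d_i$. So, outside an event of conditional probability at most
$2\Sigma_n(\epsilon^2)$,
\[
\sqrt{N(t_i)}-\sqrt{N(s_i)}\ge(1-2\epsilon)d_i\quad\text{for all }i.
\]
When this holds, \eqref{eq:chernoff} applied to $N'$ gives
$1-H_n^*(r)\le2\Sigma_n((1-2\epsilon)^2)$.

It remains to bound $\Sigma_n$. If $y_{i+q-1}\le1/2$, then
$d_i=\sqrt x\,\delta_i$, where
\[
\delta_i=((i+q-1)/q)^{\beta/2}-(i/q)^{\beta/2}.
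\]
By convexity $\delta_i\ge\Delta$, and $\delta_i$ grows like $i^{\beta/2-1}$. For
the other $O(1/r)$ indices, $d_i\ge(t_i-s_i)/(2\sqrt n)$ is at least of order
$n^{1/2-1/\beta}$, so their total contribution vanishes. Thus
$\limsup_n\Sigma_n(\lambda)\le K_\lambda e^{-\lambda\Delta^2x}$, with
$K_\lambda$ independent of $x\ge1$. For small $\alpha$ and large $n$, this gives
$2\Sigma_n(\epsilon^2)\le1/2$. It also gives
$2\Sigma_n((1-2\epsilon)^2)\le\alpha$, because
$e^{-\gamma x}=2^\gamma\alpha^{\kappa\gamma}$ and $\kappa\gamma>1$.
\end{proof}

\section{Extensions}\label{s:ext}

\subsection{Uniform validity}

For a positive nondecreasing function $\psi$ on $(0,1/4]$, let
$\mathcal P(\psi)$ be the class of distributions with $b-a=1$ and $m\ge\psi$ on
$(0,1/4]$. The condition $b-a=1$ only fixes the scale. Validity is uniform above
the quadratic threshold, but need not be uniform at the threshold itself.

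\begin{proposition}[Uniformity]\label{p:unif}
Let $\alpha\in(0,1)$. If $\psi(h)/h^2\to\infty$ as $h\downarrow0$, then
\[
\liminf_n\inf_{P\in\mathcal P(\psi)}p_n(\alpha)\ge1-\alpha .
\]
On the other hand, for every $\epsilon>0$ there is $c>0$ such that, with
$\psi(h)=ch^2$, this infimum is at most $\epsilon$ for all large $n$.
\end{proposition}

\begin{proof}
In the first case, along any sequence in $\mathcal P(\psi)$, the inequality
$m(r_n(M))\le M/n$ gives $r_n(M)=o(n^{-1/2})$. By \eqref{eq:inside} with
$I=[a+1/4,b-1/4]$, we get $H_n(r_n(M))\to0$. Theorem~\ref{t:iff} and
Lemma~\ref{l:cover} then apply.

For the second claim, let $c\le1$ and $h_n=K/\sqrt n$. Let $F(y)=cy^2$ on
$[0,h_n]$, and let $F$ be affine on $[h_n,1]$ with $F(1)=1$. This distribution
belongs to the class. With probability at least $1-cK^2$, no observation falls
in $[0,h_n]$. Given this event, $\eta_n>h_n$ and the sample is uniform on
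$[h_n,1]$. By \eqref{eq:rootn}, we can choose $K$, independently of $c$ and $n$,
so that $c_n^*(\alpha)\le h_n$ with conditional probability at least
$1-\epsilon/2$. Now take $c\le\epsilon/(2K^2)$.
\end{proof}

\subsection{Case of arbitrary distributions}\label{ss:clip}

When the support is unbounded, $\eta_n=\infty$ and no finite radius couples
$P_n$ with $P$. This includes the normal distribution, although it is tail
monotonic. Both this obstacle and that of Theorem~\ref{t:lower} concern
dilations by balls. They can be removed by leaving the extreme tails
unrestricted.

Set aside $\ell\ge1$ observations from $P$, independent of $Y_1,\ldots,Y_n$, and
call their minimum and maximum $\underline Y$ and $\overline Y$. Let
$\pi(y)=\max\{\underline Y,\min(y,\overline Y)\}$. Compute the bootstrap radius
$c_n^\pi(\alpha)$ from $\pi(Y_1),\ldots,\pi(Y_n)$, and define
\[
J_n(y)=\{z:\ |\pi(z)-\pi(y)|\le c_n^\pi(\alpha)\}.
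\]
The mass of $P$ outside $[\underline Y,\overline Y]$ has expectation at most
$2/(\ell+1)$.

\begin{proposition}[Clipped dilation]\label{p:clip}
For every distribution $P$ on $\mathbb R$ and every $k\ge2$, with probability at
least $1-\alpha-C\varepsilon_k-4k\ell/n$, there is a coupling of
$\tilde Y\sim P$ and $\tilde Y^*\sim P_n$ such that
$\tilde Y^*\in J_n(\tilde Y)$ almost surely. If $\ell/n\to0$, the dilation $J_n$
is thus asymptotically valid, uniformly over all $P$.
\end{proposition}

\begin{proof}
Given the $\ell$ reserved observations, the $\pi(Y_i)$ satisfy
Assumption~\ref{a:sampling}. Their distribution has atoms of masses at least
$P((-\infty,\underline Y])$ and $P([\overline Y,\infty))$ at its endpoints.
Since $\PP(F(Y)<u)\le u$, and likewise in the upper tail, each of these masses
is below $2k/n$ with probability at most $2k\ell/n$. If neither is,
Theorem~\ref{t:approx} covers all $r>0$, and also $r=0$ by right continuity. By
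Lemma~\ref{l:cover},
\[
\sup_u|\pi(Q_n(u))-\pi(Q(u))|\le c_n^\pi(\alpha)
\]
with conditional probability at least $1-\alpha-C\varepsilon_k$. On this event,
the quantile coupling has the required property. For the last claim, take
$k=\sqrt{n/\ell}$.
\end{proof}

\section*{Conclusion}

For real observations with bounded support, the dilation bootstrap needs no
smoothness. Mass at least of order $h^2$ within distance $h$ of each endpoint
makes it asymptotically valid. No lower bound of smaller order does so, for the
bootstrap or for any other root-$n$ rule. When nothing is known about the tails,
clipping at the range of a small reserved sample restores validity for every
distribution. Our arguments use the order of the real line, and we make no claim
about the multivariate matching procedure.

\end{document}
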